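# Reward-Rich Bandits with More Than Two Outcomes: Tight Limits on Instance Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the infinite-armed PAC bandit of Goschin, Weinstein, Littman and Chastain, an agent draws arms from an unknown reservoir until it finds one with mean at least $r_0-\epsilon$. We ask how close a single algorithm can come, on every reservoir, to the number of pulls with which an agent who knows the reservoir finds a mean of at least $r_0$. We assume that rewards lie in a fixed, known set of $k$ values, that $r_0$ is fixed strictly between the smallest and the largest, and that $\epsilon$ is small. Allowing an additive term that does not depend on the reservoir, the best competitive ratio is $O(\log^2\frac1\epsilon)$ for $k=2$. It is $\Theta(1/\epsilon)$ for $k=3$, $\Theta\big(\epsilon^{-2}/(\log\frac1\epsilon\,\log\log\frac1\epsilon)\big)$ for $k=4$, and $\Theta(\epsilon^{-2})$ for $k\ge5$. The lower bounds hold for all correct algorithms. They are matched by an algorithm that rejects an arm when too many earlier arms have looked like it.

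**Keywords:** Infinite-armed bandits, Instance optimality, Sample complexity lower bounds

## 1. Introduction

Suppose we have a crate of wind-up toys and want one that is good at crossing a table. If every trial is scored as a success or a failure, the only thing to learn about a toy is its success rate. Someone who knows the statistics of the crate can tune their tests better than we can, but they have to measure the same quantity.

Now let a trial end in one of three ways: the toy falls off, stalls, or crosses. Two toys with the same average score can then behave quite differently. Perhaps the rare good toys all stall on about 31% of their trials. Someone who knows this can discard most toys long before learning anything useful about their average scores. How much is that knowledge worth? Can we make up for not having it?

These questions concern the model that Goschin et al. [2012] introduced for planning. They analyze Bernoulli arms, remark that their bounds extend to bounded rewards, and suggest Bernstein bounds as a way to exploit more than the mean. Their *Infinite Mario* rollouts have three kinds of ending: death, timeout and success.

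We determine, up to constant factors, how close any refinement of their algorithms can come to the best algorithm for each reservoir, for every fixed set of three or more reward values and small $\epsilon$. With two values, a polylogarithmic overhead suffices. A third value raises the necessary overhead to order $1/\epsilon$. With five values it has order $1/\epsilon^2$, the full cost of estimating a mean. Four values form a critical case, with a saving of order exactly $\log\frac1\epsilon\log\log\frac1\epsilon$ over that cost.

## 2. Infinite-Armed Bandit Problem

Fix a set $V=\{v_1,\dots,v_k\}\subset[0,1]$ of $k\ge2$ rewards and a threshold $r_0$ with $\min V<r_0<\max V$. Both are known to the agent. An arm is a probability vector $p$ on $V$, with mean $\mu(p)=\sum_l v_lp_l$. Arms are drawn independently from a distribution $D$, the *reservoir*, and pulling an arm gives an independent sample from it. Algorithms may randomize and may revisit earlier arms.

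An arm is *good* if $\mu(p)\ge r_0$ and *bad* if $\mu(p)<r_0-\epsilon$. Let $\rho$ be the probability of drawing a good arm. An algorithm is $(\epsilon,\delta,r_0)$*-correct*, or just *correct*, if on every reservoir with $\rho>0$ it halts almost surely and returns a bad arm with probability at most $\delta$. Its expected number of pulls is $SC(\mathrm{ALG},D)$.

Our benchmark $\mathrm{OPT}(D)$ is the infimum of the expected number of pulls over all algorithms that, on this particular $D$, return a good arm with probability at least $1/2$. A correct algorithm is *$R$-competitive* if there is a number $b$, independent of $D$, such that
$$SC(\mathrm{ALG},D)\le R\cdot \mathrm{OPT}(D)+b\qquad\text{for every } D\text{ with }\rho>0 .$$
The benchmark must reach $r_0$, but it need not work on other reservoirs. Our lower bound on $R$ also holds when the benchmark is the best correct algorithm for $D$.

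The rates we obtain are the following.

| | $k=2$ (upper bound only) | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| $R_k(\epsilon)$ | $\ln^2\frac1\epsilon$ | $\dfrac1\epsilon$ | $\dfrac{1}{\epsilon^2\ln\frac1\epsilon\,\ln\ln\frac1\epsilon}$ | $\dfrac1{\epsilon^2}$ |

Throughout, $0<\delta\le1/4$ and $0<\epsilon\le\epsilon_0$. The positive constants $\epsilon_0,c,C$ depend only on $V$ and $r_0$, and $c,C$ may change from line to line. We write $J=\lceil\log_2(16/\epsilon)\rceil$, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance.

### 2.1. Related Work

Goschin et al. [2012] prove a worst-case lower bound of $\Omega(\epsilon^{-2}(1/\rho+\log\frac1\delta))$. Their Theorem 4 gives an upper bound that adapts to the gaps between the means and $r_0$. Known reservoirs with two types of arms were studied by Malloy et al. [2012] and Chandrasekaran and Karp [2014]. Closest to our question, Jamieson et al. [2016] show that not knowing the parameters of a reservoir with two types of coins costs at most logarithmic factors.

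For general collections of arms, adaptive guarantees are available in terms of the means [Katz-Samuels and Jamieson, 2020; Pilliat, 2025; Li and Cheung, 2026]. For guarantees of that kind, bounded rewards can be rounded to Bernoulli rewards without loss [Gong and Sellke, 2023]. Our results show that the instance optimum does not survive this reduction. We know of no earlier polynomial lower bound on the competitive ratio in this model.

In Gaussian best-arm identification, one algorithm matches the instance optimum up to a constant factor and an additive two-arm term. This was conjectured by Chen and Li [2016], nearly proved by Chen et al. [2017], and settled by Aronow et al. [2026] and Yao et al. [2026]. The iterated logarithm in $R_4$ has the same origin as their gap entropy and the bound of Farrell [1964]: a test must divide its error probability among many scales.

Our algorithm borrows slowly falling thresholds from Grossman and Moshkovitz [2016] and Gong and Sellke [2023], and geometrically shrinking quotas from Sequential Halving [Karnin et al., 2013]. Applying the quotas separately to groups of similar candidates is a form of niching, as in evolutionary search [Goldberg and Richardson, 1987]. Reducing a many-arm algorithm to a rule for one arm is also a known idea [Lee and Valiant, 2021].

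## 3. Example: Fall, Stall or Cross

This section gives the intuition only. Let $V=\{0,\frac12,1\}$ and $r_0=\frac12$. Give each arm a *tag*, its probability of reward $\frac12$, chosen uniformly from a grid of spacing $\epsilon$. All arms have mean $r_0-2\epsilon$, except for a tiny fraction $\rho$ with mean $r_0$. These good arms all share one tag.

An agent who does not know that tag has to test means, and spends order $1/(\rho\epsilon^2)$ pulls. An agent who knows it can dismiss an arm whose tag is off by $r$ after about $r^{-2}$ pulls. The average cost per arm is then about $\int_\epsilon^1r^{-2}\,dr\approx1/\epsilon$. The tag is essentially the variance of the arm. All variances can be taken to be of constant order, so Bernstein confidence intervals would gain only a constant factor here.

With $k$ outcomes, the arms of a given mean form a set of dimension $d=k-2$, and the average cost becomes $\int_\epsilon^1r^{d-3}\,dr$. This is logarithmic for $d=2$ and bounded for $d\ge3$. For $d=2$, all $J$ scales cost the same. A good arm must survive all of them, which adds a factor of $\log J$.

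## 4. Sample Complexity Lower Bounds

Our first theorem makes the example precise.

**Theorem 1** *Let $k\ge3$, $\epsilon\le\epsilon_0$ and $\delta\le1/4$. For every sufficiently small $\rho>0$ (depending on $V,r_0,\epsilon,\delta$) there is a finite family of reservoirs, each with mass $\rho$ on arms of mean $r_0$ and the rest on arms of mean $r_0-2\epsilon$, such that:*

*(a) every correct algorithm has $SC\ge c/(\rho\epsilon^2)$ on some member of the family;*

*(b) for each member, some correct algorithm has $SC\le C/(\rho\epsilon^2R_k(\epsilon))$ on that member.*

The proof is in Appendix B. On this family, the upper bound in Theorem 4 of Goschin et al. [2012] exceeds the instance optimum by a factor $\Omega(R_k(\epsilon))$. Yet no single algorithm can improve that bound across the family by more than its logarithmic factor.

To show that this example is the worst possible, we need a lower bound on $\mathrm{OPT}(D)$ for every reservoir. Define the *crowding* of an arm $x$ at scale $j\ge0$ by
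$$a_j(x)=4^j\int\big(1+4^jh(x,y)^2\big)^{-2}\,dD(y).$$
This is roughly the fraction of arms that still resemble $x$ after $4^j$ pulls, multiplied by the cost of those pulls.

**Theorem 2** *Let $\epsilon\le\epsilon_0$, let $D$ have $\rho>0$, and put $T=\mathrm{OPT}(D)+4^J+1$. Then $T$ is finite, and there is a function $s$ from arms to $[0,T]$ with $\int_{\rm good}s\,dD\ge1/2$ such that, for every arm $x$:*

*(a) $s(x)\sum_{0\le j<J}a_j(x)\le CT$;*

*(b) if $\min_l\sqrt{x_l}\ge J^{-4}$, there is a set $M'$ consisting of at least three quarters of the integers in $[J/4,J/2)$ for which $s(x)\sum_{j\in M'}a_j(x)\le CT/\ln J$.*

One can read $s(x)$ as the number of draws on which an optimal algorithm would have given $x$ a full test. Even an informed algorithm cannot make this number large where the reservoir is crowded. The proof is in Appendix C.

## 5. Algorithms

### 5.1. Iterative Crowding Rejection (ICR)

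Like the algorithms of Goschin et al. [2012], **ICR** tests one arm at a time and never returns to a rejected arm. It differs in remembering what the rejected arms looked like.

Let $\partial=\{p:\mu(p)=r_0\}$. Define the signed distance $\phi(p)$ to be $h(p,\partial)$ if $\mu(p)\ge r_0$ and $-h(p,\partial)$ otherwise. For each $j$, fix a maximal $2^{-j}$-separated subset $\mathcal N_j$ of $\partial$ in the metric $h$. We call its points *niches*. Put
$$A=\lceil k\ln(1000k)\rceil,\qquad n_j=A\,4^j(1+|j-J|),\qquad\theta_j=6\cdot2^{-j}-\epsilon/2,$$
and let $L(B)$ be the least $j\ge J$ with $n_j\ge16k\epsilon^{-2}\ln(2kB^2/\delta)$.

In an epoch of size $B$, the algorithm uses a set $M$ of monitored stages, quotas $q(j,z)$, and a strike limit $K$.

- For $k\ne4$, let $M=\{0,\dots,J-1\}$, $K=1$ and $q(j,z)=B4^{-j}$.
- For $k=4$, let $M$ be the integers in $[J/4,J/2)$ and $K=\lceil|M|/2\rceil$. Call a niche *peripheral* if $\min_l\sqrt{z_l}\le2J^{-4}$. Peripheral niches have quota $B4^{-j}$. All others have quota $B4^{-j}/\Lambda$, where $\Lambda=J\ln J$.

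**Algorithm 1: IterativeCrowdingRejection** $(\epsilon,\delta,r_0)$

For each epoch $B=2,4,8,\dots$, reset all counters to zero and draw up to $B$ new arms, one at a time. Return the first arm that *CrowdingRejection* accepts.

**Function CrowdingRejection**

For each stage $j=0,1,\dots,L(B)$:

1. Pull the arm $n_j$ times. Let $\hat p_j$ be the empirical distribution of these pulls alone.
2. If $\phi(\hat p_j)\ge\theta_j$, the arm gets a *free pass* and the stage ends.
3. If $j\ge J$ or $h(\hat p_j,\mathcal N_j)>7\cdot2^{-j}$, return REJECT.
4. The arm *visits* the niche $z\in\mathcal N_j$ nearest to $\hat p_j$. If $j\in M$, increase the counter of $(j,z)$ by one, and give the arm a *strike* if that counter now exceeds $q(j,z)$.
5. If the arm has $K$ strikes, return REJECT. Otherwise it gets a *paid pass*.

Return ACCEPT if the arm passes every stage.

**Theorem 3** *Let $k\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/4$. Algorithm **ICR** is $(\epsilon,\delta,r_0)$-correct, and on every reservoir with $\rho>0$,*
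$$SC(\mathrm{ICR},D)\le C\,R_k(\epsilon)\Big(\mathrm{OPT}(D)+\frac1{\epsilon^2}\Big)+\frac C{\epsilon^2}\ln\frac1\delta .$$

The proof, in Appendix D, has two parts. Counting niches shows that an epoch costs about $BR_k(\epsilon)$ pulls. Theorem 2 shows that once $B$ is a large multiple of $T$, some good arm is likely to arrive before its niches fill up.

### 5.2. The Optimal Competitive Ratio

**Corollary 4** *For $k\ge3$, $\epsilon\le\epsilon_0$ and $\delta\le1/4$, the best competitive ratio of a correct algorithm is $\Theta(R_k(\epsilon))$, with constants depending only on $V$ and $r_0$.*

**Proof** Theorem 3 gives the upper bound. In the reservoirs of Theorem 1 every arm is good or bad, so part (b) bounds $\mathrm{OPT}$. An $R$-competitive algorithm therefore satisfies $c/(\rho\epsilon^2)\le CR/(\rho\epsilon^2R_k(\epsilon))+b$. Let $\rho\to0$. ∎

An algorithm for arbitrary rewards in $[0,1]$ must in particular handle five-valued rewards. For fixed $r_0\in(0,1)$, its competitive ratio is therefore $\Omega(\epsilon^{-2})$.

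## 6. Conclusion

For a fixed reward set with at least three values, a fixed interior threshold and small $\epsilon$, we found the order of the best competitive ratio for reward-rich search. It is polynomial in $1/\epsilon$, because the shape of a reward distribution can reveal an arm's quality to an informed agent long before its mean does. Limiting the number of similar-looking arms that get tested is optimal in the sense of this ratio.

The results count pulls and ignore computation. We did not optimize constants, and $\epsilon_0$ is very small when $k=4$. We do not claim that the bound for $k=2$ is tight.

## Appendix A. Stages and Niches

Since $\epsilon\le\epsilon_0$, we may assume throughout that $J$ is large.

Total variation distance is at most $h$, so $|\mu(p)-\mu(p')|\le h(p,p')$. Hence bad arms have $\phi<-\epsilon$. Also,
$$|\phi(p)-\phi(p')|\le2h(p,p').\tag{1}$$
For points on the same side of $\partial$, this follows from the triangle inequality. Otherwise the segment $[p,p']$ meets $\partial$, and comparing coordinates shows that the meeting point is within $h(p,p')$ of both ends.

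Let $\hat p$ be the empirical distribution of $n$ samples from $p$. Apply Chernoff's bound to each coordinate, and use $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ for the binary relative entropy. This gives
$$P\big(h(\hat p,p)\ge r\big)\le2k\,e^{-nr^2/k}.\tag{2}$$

Call stage $j$ of an arm $p$ *accurate* if $h(\hat p_j,p)<2^{-j}$. Let $j^*(p)$ be the least $j\ge0$ with $\phi(p)>4\cdot2^{-j}-\epsilon/2$, or $\infty$ if there is none. Bad arms have $j^*=\infty$.

**Lemma 5**

*(a) Stage $j$ is inaccurate with probability at most $2^{-|j-J|}/500$. These bounds sum to less than $1/100$.*

*(b) An accurate stage $j$ gives no free pass if $j<j^*$, and gives one if $j>j^*$.*

*(c) At an accurate stage $j$, a good arm either gets a free pass or visits a niche within $8\cdot2^{-j}$ of itself. If $j\ge J$, it gets a free pass.*

*(d) A bad arm gets a free pass at stage $L(B)$ with probability at most $\delta/B^2$.*

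*(e) $2\le n_{j+1}/n_j\le8$, and $n_{L(B)}\le C\epsilon^{-2}\ln(B/\delta)$.*

**Proof** Part (a) follows from (2), part (b) from (1), and part (e) from the definitions.

For (c), inequality (1) gives $\phi(\hat p_j)>-2\cdot2^{-j}$, which is at least $\theta_j$ when $j\ge J$. If there is no free pass, then $|\phi(\hat p_j)|<6\cdot2^{-j}$. In that case some niche lies within $7\cdot2^{-j}$ of $\hat p_j$.

For (d), a free pass requires $h(\hat p_{L(B)},p)\ge\epsilon/4$ by (1). Now apply (2). ∎

**Lemma 6** *We have $|\mathcal N_j|\le C2^{j(k-2)}$. If $k=4$ and $j\ge J/4$, at most $CJ^{-2}4^j$ niches of $\mathcal N_j$ are peripheral.*

**Proof** Let $S_+$ be the set of nonnegative vectors $\alpha$ supported on $\{l:v_l>r_0\}$ with $\sum_l|v_l-r_0|\alpha_l^2=1$. Define $S_-$ in the same way on $\{l:v_l<r_0\}$. Each is an orthant of an ellipsoid.

If $r_0\notin V$, then $\{\sqrt z:z\in\partial\}$ is the image of $S_+\times S_-$ under
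$$(\alpha,\beta)\mapsto(\alpha+\beta)/\|\alpha+\beta\|_2,\qquad\text{where }1\le\|\alpha+\beta\|_2\le C.$$
If $r_0=v_l$ for some $l$, add a parameter $\psi\in[0,\pi/2]$, multiply this vector by $\sin\psi$, and put $\cos\psi$ in coordinate $l$. In both cases the map is Lipschitz and the parameter space has dimension $k-2$. Covering that space by balls of radius $c2^{-j}$ proves the first claim.

A coordinate of size at most $2J^{-4}$ forces one of its factors ($\alpha_l$, $\beta_l$, $\sin\psi$ or $\cos\psi$) to be at most $CJ^{-2}$. For $k=4$, this confines the parameter to a bounded number of strips of width $CJ^{-2}$. Since $2^{-j}\le J^{-2}$, these strips are covered by $CJ^{-2}4^j$ such balls. ∎

## Appendix B. Proof of Theorem 1

**Construction.** Let $d=\min(k-2,3)$, and choose an arm $p^\circ\in\partial$ with positive entries. Choose orthonormal vectors $e_1,\dots,e_d$ orthogonal to both $(1,\dots,1)$ and $(v_1,\dots,v_k)$. Choose $f$ with $\sum_lf_l=0$ and $\sum_lv_lf_l=1$. With $m=\lfloor c/\epsilon\rfloor$, define for each *tag* $\nu\in\{1,\dots,m\}^d$
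$$x_\nu=p^\circ+\epsilon\sum_{i=1}^d\nu_ie_i,\qquad y_\nu=x_\nu-2\epsilon f .$$
For small $c$ and $\epsilon_0$, all entries are at least $\frac12\min_lp^\circ_l$. So these are arms, with means $r_0$ and $r_0-2\epsilon$, and $\mathrm{KL}(y_\nu\|x_\nu)\le C\epsilon^2$.

Let $D_0$ be uniform on the arms $y_\nu$. For $\rho\le m^{-d}$, obtain $D_\nu$ from $D_0$ by moving mass $\rho$ from $y_\nu$ to $x_\nu$. The family consists of the $D_\nu$. Since $\|p-p'\|_2\le2h(p,p')$, counting grid points gives
$$D_\nu\{y:h(x_\nu,y)\le r\}\le Cr^d\qquad\text{for } r\ge2^{-J}.\tag{3}$$

**Part (a).** Give each arm a uniform tag and, independently, a mark with probability $\gamma=\rho m^d$. Under $D_0$ the marks have no effect. Under $D_\nu$, the marked arms with tag $\nu$ become $x_\nu$.

On $D_0$, a correct algorithm halts within $t$ pulls with probability at most $\delta$ (compare Claim 1 of Jamieson et al. [2016]). Indeed, such a run pulls or returns at most $t+1$ arms. With probability at least $(1-\gamma)^{t+1}$ none of them is marked, and then the same run returns a bad arm on $D_\nu$. Correctness holds for all $\gamma>0$, so letting $\gamma\to0$ proves the claim.

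Now fix $\gamma=\rho m^d$ again. Let $P_0$ and $P_\nu$ be the joint laws of the tags, the marks, the algorithm's randomness and the first $t$ pulls. Let $t_\nu$ count those pulls that go to arms with tag $\nu$. Under $P_0$ the marks are independent of the tags and the run, so the chain rule gives
$$\mathrm{KL}(P_0\|P_\nu)=\gamma\,E_0[t_\nu]\,\mathrm{KL}(y_\nu\|x_\nu).$$
Some tag has $E_0[t_\nu]\le t/m^d$, and for that tag the divergence is at most $C\rho\epsilon^2t$. Take $t=\lfloor c/(\rho\epsilon^2)\rfloor$ with $c$ small enough to make this at most $1/8$. By Pinsker's inequality, the algorithm halts within $t$ pulls on $D_\nu$ with probability at most $\delta+1/4\le1/2$. Hence $SC\ge(t+1)/2$.

**Part (b).** Fix $\nu$, and set
$$\ell_j=1+J-j\ \ (d=1),\qquad \ell_j=\lceil1+\ln J\rceil\ \ (d=2),\qquad \ell_j=1+j\ \ (d=3).$$
The algorithm draws arms one at a time and gives the $i$th arm two tests. It returns the first arm that passes both.

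- *Filter.* For $j=0,\dots,J$, take $A4^j\ell_j$ fresh pulls. Reject if their empirical distribution is at distance at least $2^{-j}$ from $x_\nu$.
- *Verification.* Run stages $J,\dots,L(2i)$ of *CrowdingRejection*. At these stages only free passes are possible.

**Correctness.** On any reservoir, Lemma 5(d) bounds the probability of returning a bad arm by $\sum_i\delta/(4i^2)<\delta/2$. To ensure halting on every reservoir with $\rho>0$, alternate pulls with a copy of **ICR** run on separate arms at error level $\delta/2$, and stop when either stops. The combined algorithm is correct by Theorem 3, whose proof does not use Theorem 1. It makes at most twice as many pulls.

**Sample Complexity.** Consider the run on $D_\nu$. By (2), the filter rejects $x_\nu$ with probability at most $\frac1{500}\sum_j1000^{1-\ell_j}\le\frac1{100}$. By Lemma 5(a,c), verification rejects it with probability at most $\frac1{100}$. So the index $I$ of the returned arm satisfies $E[I]\le2/\rho$.

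By (2) and (3), a random arm passes step $j$ of the filter with probability at most
$$\int2k\exp\big(-(2^jh(x_\nu,y)-1)_+^2\big)\,dD_\nu(y)\le C2^{-jd}.$$
The filter therefore costs at most $CW$ expected pulls per arm, where
$$W=\sum_{j=0}^J\ell_j2^{j(2-d)}.$$
For $d=1,2,3$, this sum is $O(2^J)$, $O(J\ln J)$ and $O(1)$ respectively. In each case $W\le C/(\epsilon^2R_k(\epsilon))$.

A bad arm passes a verification stage only if that stage is inaccurate. By Lemma 5(a,e), its expected verification cost is at most $2n_J$. This adds at most $C2^{-Jd}4^J\le CW$ per arm drawn.

A good arm with index $i$ that enters verification costs at most $2n_{L(2i)}$ there, and is returned with probability at least $1/2$. All such arms together cost at most $4E[n_{L(2I)}]$ in expectation. By Lemma 5(e) and Jensen's inequality, the total is at most
$$\frac{CW}\rho+\frac C{\epsilon^2}\ln\frac1{\rho\delta}.$$
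For sufficiently small $\rho$ the first term dominates. ∎

## Appendix C. Proof of Theorem 2

As an arm is pulled, its posterior probability of being good converges to the indicator that it is good. So for some fixed $t$, this posterior exceeds $1/2$ after $t$ pulls with positive probability. Repeating that test on new arms shows that $\mathrm{OPT}(D)<\infty$.

**Reduction to one arm.** Take a benchmark algorithm with expected cost at most $\mathrm{OPT}(D)+1$, and make it pull its chosen arm $4^J$ more times. Its expected cost is now at most $T$.

For a word $\omega\in V^t$, let $w_i(\omega)$ be the probability that arm $i$ is pulled more than $t$ times when its first $t$ rewards are fixed to be $\omega$. The other arms are still drawn from $D$. This number does not depend on the distribution of arm $i$, and it cannot increase when $\omega$ is extended. Put $w=\sum_iw_i$. Then $N=w(\emptyset)$ is the expected number of arms pulled, so $0<N\le T$.

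For a single reward sequence $X_1,X_2,\dots$ and an independent uniform $\xi\in(0,1)$, define the stopping time
$$\tau=\min\{t:w(X_1\cdots X_t)\le N\xi\}.$$
Write $P_y$ for the law under which the rewards come from arm $y$. Then $NP_y(\tau>t)$ is the sum over $i$ of the probability that arm $i$ is pulled more than $t$ times, given that it equals $y$. Set $s(x)=NP_x(\tau\ge4^J)$. With probability at least $1/2$ some good arm is pulled at least $4^J$ times, so
$$N\int E_y[\tau]\,dD(y)\le T,\qquad\int_{\rm good}s\,dD\ge\frac12.\tag{4}$$

**Part (a).** We use a Hellinger form of the usual change-of-measure bound for sequential tests. For all arms $x,y$ and integers $t\ge1$,
$$P_x(\tau\ge t)\le\big(16h(x,y)^2+4/t\big)\,E_y[\tau].\tag{5}$$

To prove it, put prior probability $1/2$ on each of $x$ and $y$, and let $\pi_n$ be the posterior probability of $y$ after $n$ rewards. Given $\pi_n=\pi$, the next increment of this martingale has variance
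$$\pi^2(1-\pi)^2\sum_l\frac{(x_l-y_l)^2}{\pi y_l+(1-\pi)x_l}\le\pi\,h(x,y)^2,$$
where terms with zero denominator are omitted. The inequality holds because $\pi y_l+(1-\pi)x_l\ge\pi(1-\pi)(\sqrt{x_l}+\sqrt{y_l})^2$ by Cauchy–Schwarz.

With $\sigma=\min(\tau,t)$, summing these variances gives $E(\pi_\sigma-\frac12)^2\le\frac12h(x,y)^2E_y[\tau]$. Hence
$$\tfrac12P_x(\tau\ge t)\le P(\pi_\sigma\le\tfrac14)+4E[\pi_t;\tau\ge t]\le8h(x,y)^2E_y[\tau]+2P_y(\tau\ge t).$$
Markov's inequality now gives (5).

Taking $t=4^J$ in (5) and using (4), we get
$$s(x)\int\frac{dD(y)}{h(x,y)^2+4^{-J}}\le16T .$$
Part (a) follows because $\sum_{j<J}4^j(1+4^jr^2)^{-2}\le C/(r^2+4^{-J})$ for all $r\ge0$.

**Part (b).** Fix $x$, and write
$$s=s(x),\qquad u_j=P_x(\tau\ge4^j),\qquad b_j=4^jD\{y:h(x,y)\le2^{-j}\}.$$
If $u_J\le16^{-J}$, then $s\le T16^{-J}$, and the claim follows from $a_j\le4^j$. So assume $u_J>16^{-J}$. By (4) and (5),
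$$Nu_jb_j\le20T\quad(0\le j\le J),\qquad\text{and so}\qquad sb_j\le20T\quad(-1\le j\le J).\tag{6}$$
The case $j=-1$ uses only $s\le T$.

*Step 1: few scales are exceptional.* Let $g=\lceil5\log_2J\rceil$ and $\lambda=\lfloor(\ln J)/20\rfloor$. Let $j_0$ be the least $j\ge0$ with $u_j<J^2u_J$. Call an integer $j\in[J/8,J/2]$

- *early* if $j<j_0$;
- *calm* if $u_{j+g}\ge(1-J^{-1/2})u_{j-g}$;
- *exceptional* if it is neither.

An exceptional $j$ has $\ln(u_{j-g}/u_{j+g})\ge J^{-1/2}$. Over all $j\ge j_0+g$ in the range, these logarithms sum to at most $2g\ln(u_{j_0}/u_J)\le4g\ln J$. So there are at most $g+4g\sqrt J\ln J$ exceptional scales.

*Step 2: at a calm scale, nearby arms survive a long time.* Let $j$ be calm and let $h(x,y)\le2^{-j}$. We claim that
$$P_y(\tau\ge\lambda4^j)\ge u_J/8.\tag{7}$$

The hypothesis on $x$ gives $|\sqrt{y_l/x_l}-1|\le J^42^{-j}\le1/10$ for all $l$. Thus $|\ln(y_l/x_l)|\le3J^42^{-j}$, and both $\chi^2$-divergences between $x$ and $y$ are at most $5\cdot4^{-j}$.

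Let $Z_t$ be the likelihood ratio of $y$ to $x$ after $t$ rewards. Put $t_0=4^{j-g}$, $t_1=\lambda4^j\le4^{j+g}$ and $u=u_{j-g}\ge u_J$. Since $4^g\ge J^{10}$, we have $|E_x\ln Z_{t_0}|\le5J^{-10}$ and $t_0(3J^42^{-j})^2\le9J^{-2}$. Hoeffding's inequality gives
$$P_x\big(Z_{t_0}\notin[\tfrac12,2]\big)\le2e^{-J^2/72}\le u/2 .$$
So the event $H=\{\tau\ge t_0,\ \frac12\le Z_{t_0}\le2\}$ satisfies $u/2\le P_x(H)\le u$, and $P_y(H)\ge u/4$.

Rewards after time $t_0$ are independent of $H$, so $E_x[Z_{t_1}^2;H]\le4u\,e^{5\lambda}\le4uJ^{1/4}$. Calmness gives $P_x(t_0\le\tau<t_1)\le uJ^{-1/2}$. By Cauchy–Schwarz,
$$P_y(H,\ \tau<t_1)=E_x[Z_{t_1};H,\ \tau<t_1]\le2uJ^{-1/8}\le u/8 .$$
Subtracting from $P_y(H)$ proves (7).

*Step 3: summing over scales.* We have $E_y[\tau]\ge\sum_{j\ge1}\frac34\lambda4^jP_y(\tau\ge\lambda4^j)$. With (4) and (7), this gives
$$T\ge\tfrac3{32}\lambda s\sum_{j\text{ calm}}b_j .$$
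By (6), each early scale has $sb_j\le20T/J^2$. If $F$ is the set of early or calm scales, then
$$s\sum_{j\in F}b_j\le CT/\ln J.\tag{8}$$

Let $M'$ consist of the integers $j\in[J/4,J/2)$ for which $j-g,\dots,j$ all lie in $F$. By Step 1, this omits only $O(\sqrt J\ln^3J)$ integers, which is less than a quarter of them.

Splitting the integral defining $a_j$ into dyadic shells gives $a_j(x)\le16\sum_{i=-1}^j4^{i-j}b_i$. Multiply by $s$ and sum over $j\in M'$. The terms with $i\ge j-g$ total at most $CT/\ln J$ by (8). The other terms total at most $CTJ4^{-g}\le CTJ^{-9}$ by (6). ∎

## Appendix D. Proof of Theorem 3

**Correctness.** By Lemma 5(d), epoch $B$ returns a bad arm with probability at most $\delta/B$. These bounds sum to $\delta$. Almost sure halting follows from the finite bound on the expected cost proved below.

**Sample Complexity.** We generate all $B$ arms of an epoch, and their estimates at all stages, in advance. In Steps 1 and 2, probabilities are conditional on the epoch being reached.

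*Step 1: the cost of an epoch.* Let $Q_B$ be the expected number of pulls in the epoch, which is finite. Let $P_B$ be the probability that the epoch returns an arm.

Stage $0$ costs at most $Bn_0\le CBJ$ in total. Every other stage $j+1$ follows a pass at stage $j$. We distinguish three cases.

- *Any pass with $j\ge j^*$.* By Lemma 5(a,b), an arm that passes stage $j^*$ is accepted with conditional probability at least $0.99$. So the expected number of such arms is at most $P_B/0.99$. Each costs at most $2n_{L(B)}$, for a total of at most $3n_{L(B)}P_B$.
- *A free pass with $j<j^*$.* Given that stage $j$ is run, this has probability at most $1/500$. The next stage costs at most $8n_j$. These stages therefore cost at most $\frac8{500}Q_B$ in expectation.
- *A paid pass with $j<j^*$.* Here $j<J$. Let $m_j$ be the number of arms that get such a pass. The cost is at most $\sum_{j<J}n_{j+1}E[m_j]$.

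We show that the last sum is at most $CBR_k(\epsilon)$.

For $k\ne4$, each paid pass uses one unit of quota, so $m_j\le\min(B,\,|\mathcal N_j|B4^{-j})$. By Lemma 6, the sum is at most
$$CB\sum_{j<J}(J-j)\min\big(4^j,2^{j(k-2)}\big).$$
This is $O(BJ^2)$ for $k=2$, $O(B2^J)$ for $k=3$, and $O(B4^J)$ for $k\ge5$.

For $k=4$, the terms with $j<J/2$ total at most $CBJ2^J$. By Lemma 6, the quotas of all monitored niches total at most
$$C|M|B\,(1/\Lambda+J^{-2})\le C|M|B/\Lambda.$$
Consider an arm counted by $m_j$ with $j\ge J/2$, and suppose that all its stages in $M$ are accurate. By Lemma 5(b), it visited a niche at each of them. It has fewer than $K$ strikes, so at least $|M|/2$ of these visits were within quota. Hence there are at most $CB/\Lambda$ such arms. By Lemma 5(a), the expected number of arms with an inaccurate stage in $M$ is at most $B2^{-J/2}$. Thus $E[m_j]\le CB/\Lambda$ for $j\ge J/2$, and the whole sum is $O(B4^J/\Lambda)$.

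Combining the three cases gives, for every $k$,
$$Q_B\le CBR_k(\epsilon)+4n_{L(B)}P_B.\tag{9}$$

*Step 2: large epochs succeed.* Take $T$ and $s$ from Theorem 2. We show that $P_B\ge3/4$ whenever $B\ge C_0T$, for a large constant $C_0$. Since $T\ge4^J$, every quota is then at least $2$.

For $i\ge1$, let $G_i=\{x\text{ good}:6s(x)>i-1\}$. Then $\sum_iD(G_i)\ge6\int_{\rm good}s\,dD\ge3$. Let $I$ be the first index at which the partial sum reaches $3$. That partial sum is at most $4$, and $I\le6T+1\le B$.

Call the $i$th arm of the epoch a *candidate* if $i\le I$ and the arm lies in $G_i$. There is a candidate with probability at least $1-e^{-3}$, and the expected number of candidates is at most $4$.

Condition on the $i$th arm being a candidate $x$. Let $Y_j$ be the number of earlier arms in the epoch whose stage-$j$ estimate lies within $15\cdot2^{-j}$ of $x$, whether or not they reached that stage. By (2), an arm $y$ is counted with probability at most
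$$2k\exp\big(-(2^jh(x,y)-15)_+^2\big)\le C\big(1+4^jh(x,y)^2\big)^{-2}.$$
There are fewer than $6s(x)$ earlier arms, so
$$E[Y_j]\le C\,s(x)\,4^{-j}a_j(x).\tag{10}$$

If all stages of the candidate are accurate, then by Lemma 5(c) it can be rejected only through strikes. A niche it visits at stage $j$ lies within $8\cdot2^{-j}$ of $x$, so every earlier visitor to that niche is counted by $Y_j$. A strike at a niche with quota $q\ge2$ therefore requires $Y_j\ge q/2$. There are two cases.

- *Either $k\ne4$, or $k=4$ and $\min_l\sqrt{x_l}<J^{-4}$.* Every monitored niche that the candidate can visit has quota $B4^{-j}$. For $k=4$ this holds because $8\cdot2^{-j}\le J^{-4}$ on $M$, which makes the niche peripheral. By (10), Theorem 2(a) and Markov's inequality, the probability that $Y_j\ge B4^{-j}/2$ for some $j\in M$ is at most $CT/B$.
- *$k=4$ and $\min_l\sqrt{x_l}\ge J^{-4}$.* Take $M'$ from Theorem 2(b). Rejection requires at least $|M|/4$ stages $j\in M'$ with $Y_j\ge B4^{-j}/(2\Lambda)$. By (10), the expected number of such stages is at most $C\Lambda T/(B\ln J)=CJT/B$. By Markov's inequality, there are that many with probability at most $CT/B$.

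Choose $C_0$ so that both bounds are at most $1/100$. The candidate has an inaccurate stage with probability at most $1/100$. If neither failure occurs, the epoch returns this candidate or an earlier arm. A union bound gives
$$1-P_B\le e^{-3}+4\cdot\tfrac2{100}<\tfrac14 .$$

*Step 3: summing over epochs.* Let $B_0$ be the least power of two with $B_0\ge C_0T$, and let $B_f$ be the size of the final epoch. Step 2 gives $P(B_f\ge2^rB_0)\le4^{-r}$ for integers $r\ge0$. By (9) and Lemma 5(e),
$$SC\le CR_k(\epsilon)\sum_BB\,P(B_f\ge B)+4E[n_{L(B_f)}]\le CR_k(\epsilon)B_0+\frac C{\epsilon^2}\ln\frac{B_0}\delta .$$
Since $B_0\ge\epsilon^{-2}$ and $R_k(\epsilon)\ge\ln\frac1\epsilon$, we have
$$\epsilon^{-2}\ln B_0\le B_0+2\epsilon^{-2}\ln\tfrac1\epsilon\le CR_k(\epsilon)B_0 .$$
Finally, $B_0\le C(\mathrm{OPT}(D)+\epsilon^{-2})$, which gives the stated bound. ∎
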